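# Restoring the entrywise bound of a low-rank tensor: the sharp dimension-free rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary tensor regression constrains its coefficient tensor to have low Tucker rank and bounded entries. We ask how far a low-rank tensor must move to satisfy the bound exactly, if it violates the bound by a relative amount $\delta\le1$ in root mean square. For fixed order $K$ and fixed rank $(r_1,\ldots,r_K)$, the worst case over all tensor sizes is of order $\delta^{1/\beta}$, where
$$\beta=\max\Big\{K,\ 1+\tfrac14\Big(\sum_k(r_k-1)-(r_{\max}-1)\Big)\Big\}.$$
For rank-$r$ matrices the exponent is $\min\{1/2,\,4/(r+3)\}$. One convex quadratic program, which rescales slices and does not use the rank, attains this rate. Global downscaling and core updates admit no such guarantee.

## 1 Preliminaries

Throughout, $K\ge2$. Tensors such as $\mathcal B=(b_i)$ have size $p_1\times\cdots\times p_K$ and are indexed by $i=(i_1,\ldots,i_K)$. Put $p=\prod_kp_k$. The mode-$k$ unfolding $\mathcal B_{(k)}$ has the mode-$k$ slices as rows and the mode-$k$ fibers as columns. The statement $\operatorname{rank}(\mathcal B)\le\boldsymbol r$ means $\operatorname{rank}\mathcal B_{(k)}\le r_k$ for all $k$. Modes are ordered so that $1\le r_1\le\cdots\le r_K$.

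Distances between tensors are measured in the norm $\|\mathcal B\|_{\rm rms}=\|\mathcal B\|_F/\sqrt p$. We write $|x|$ for the Euclidean norm of a vector and $t\wedge1=\min\{t,1\}$. Constants $c,C,c_0,C_0,\ldots$ are positive and depend only on $K$ and $\boldsymbol r$. A core tensor is identified with the multilinear form it defines.

**Property 1.** *Let $\operatorname{rank}(\mathcal G)\le\boldsymbol r$ and $\|\mathcal G\|_\infty\le1$. Then $g_i=\mathcal C(u_1(i_1),\ldots,u_K(i_K))$ for a core $\mathcal C$ and matrices $\boldsymbol U_k\in\mathbb R^{p_k\times r_k}$ with rows $u_k(\cdot)$, such that:*

1. *All entries of $\mathcal C$ and $\boldsymbol U_k$ lie in $[-1,1]$.*
2. *Replacing one argument $u_k(i_k)$ by a standard basis vector gives an entry of $\mathcal G$ or zero.*
3. *If $\operatorname{rank}\mathcal G_{(k)}=r_k$, then $r_k$ of the rows of $\boldsymbol U_k$ form the identity matrix.*

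This is the classical maximal-volume (Auerbach) basis. Take a basis matrix of the column space of $\mathcal G_{(k)}$, and multiply it by the inverse of a square row submatrix of largest absolute determinant. Cramer's rule bounds the resulting entries by one, and the core is a subtensor of $\mathcal G$. If the rank is deficient, pad with zeros.

## 2 Results

The sketch *Binary tensor regression with multi-mode features* [Sketch] models a binary tensor $\mathcal Y\in\{0,1\}^{d_1\times\cdots\times d_K}$ by
$$\operatorname{logit}(\mathbb E\mathcal Y)=\mathcal B\times_1\boldsymbol X_1\times_2\cdots\times_K\boldsymbol X_K,\tag{1}$$
with $\mathcal B$ in the parameter space
$$\mathcal P(\boldsymbol r,\alpha)=\{\mathcal B:\operatorname{rank}(\mathcal B)\le\boldsymbol r,\ \|\mathcal B\|_\infty\le\alpha\}.$$
Its fitting procedure produces low-rank tensors with some oversized entries, and it asks which of three corrections works best.

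We study the underlying question of how small a correction can be. Define the *violation*
$$v(\mathcal B)=\alpha^{-1}\big\|(|\mathcal B|-\alpha)_+\big\|_{\rm rms},$$
where the operations inside the norm act entrywise. Clipping the entries moves $\mathcal B$ by exactly $\alpha v(\mathcal B)$, but it need not preserve the rank. If the rank must be preserved, is a nearly bounded tensor close to a bounded one, uniformly in its size?

Our correction shrinks each slice by its own factor. Let $w_k\in\mathbb R^{p_k}$, $k=1,\ldots,K$, be the unique solution of
$$\min_w\ \sum_{k=1}^K\frac{|w_k|^2}{p_k}\quad\text{subject to}\quad\sum_{k=1}^Kw_k(i_k)\ge\log\frac{|b_i|}{\alpha}\ \text{ whenever }|b_i|>\alpha.\tag{2}$$
The *rescaled tensor* $\mathcal B^\sharp$ has entries $b_i\exp(-\sum_kw_k(i_k))$. Set
$$R=\sum_{k<K}(r_k-1),\qquad\beta=\max\{K,\ 1+R/4\}.$$

**Theorem 1 (Main result).** *For every tensor $\mathcal B$ of any size with $\operatorname{rank}(\mathcal B)\le\boldsymbol r$, we have $\mathcal B^\sharp\in\mathcal P(\boldsymbol r,\alpha)$ and*
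$$\|\mathcal B-\mathcal B^\sharp\|_{\rm rms}\le C\alpha\big\{v(\mathcal B)^{1/\beta}+v(\mathcal B)\big\}.$$

No incoherence or singular value condition is needed. The next theorem shows that no other method has a better worst-case rate.

**Theorem 2 (Optimality).** *Let $\delta\in(0,1]$. In each part below there is a tensor $\mathcal B$, of a size depending on $\delta$, with $\operatorname{rank}(\mathcal B)\le\boldsymbol r$, $\|\mathcal B\|_\infty\le2\alpha$ and $v(\mathcal B)\le\delta$, that satisfies the stated bound.*

*(a)* $\operatorname{dist}(\mathcal B,\mathcal P(\boldsymbol r,\alpha))\ge c\,\alpha\,\delta^{1/K}$.

*(b) If $R\ge1$, then for every rank vector $\boldsymbol r'$,*
$$\operatorname{dist}(\mathcal B,\mathcal P(\boldsymbol r',\alpha))\ge\frac{\alpha\,\delta^{1/(1+R/4)}}{8R\prod_k\sqrt{r_k+r_k'}}.$$

Together, the two theorems give
$$c\,\alpha\,\delta^{1/\beta}\ \le\ \sup\big\{\operatorname{dist}(\mathcal B,\mathcal P(\boldsymbol r,\alpha)):\operatorname{rank}(\mathcal B)\le\boldsymbol r,\ v(\mathcal B)\le\delta\big\}\ \le\ C\alpha\,\delta^{1/\beta}\tag{3}$$
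for $0<\delta\le1$, where the supremum ranges over all sizes.

**Remark 1.** The following cases of (3) are worth recording.

(1) **Matrices.** For rank $r$ the exponent is $1/2$ when $r\le5$, and $4/(r+3)$ when $r\ge5$. There is no logarithmic factor at $r=5$.

(2) **Equal ranks.** If $r_k=r$ for all $k$, then $\beta=\max\{K,1+(K-1)(r-1)/4\}$. The transition is at rank five for every order $K$.

(3) **Unequal ranks.** The largest rank does not enter $\beta$.

(4) **Extra rank.** If $R\ge4(K-1)$, allowing the corrected tensor any larger fixed rank does not improve the exponent.

The two terms in $\beta$ come from different obstructions. The term $K$ arises from one large violation, whose removal disturbs a whole slice. The term $1+R/4$ arises when the factor rows lie on curved surfaces, so that every slice contains a small, rare violation.

The same program has a linear error bound near a well-conditioned feasible tensor.

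**Theorem 3 (Well-conditioned truth).** *Let $\mathcal B_{\rm true}\in\mathcal P(\boldsymbol r,\alpha)$ and $\sigma>0$. Suppose that, for each $k$, the $r_k$-th singular value of $(\mathcal B_{\rm true})_{(k)}$ is at least $\sigma\alpha\sqrt p$. Then every $\mathcal B$ with $\operatorname{rank}(\mathcal B)\le\boldsymbol r$ satisfies*
$$\|\mathcal B^\sharp-\mathcal B_{\rm true}\|_F\le C\sigma^{-K}\|\mathcal B-\mathcal B_{\rm true}\|_F.$$

Thus, for fixed $\boldsymbol r$ and $\sigma$, any estimator of rank at most $\boldsymbol r$ can be made feasible without changing its rate of convergence.

**Remark 2 (Earlier work).** The set $\mathcal P(\boldsymbol r,\alpha)$ and its CP analogue are standard in binary low-rank estimation [Bhaskar and Javanmard, 2015; Wang and Li, 2020]. The closest results are error bounds for rank-constrained sets. Bi and Pan [2016] and Qian, Pan and Liu [2022] obtain Lipschitz bounds for matrices under calmness conditions. Chen, Sun and Zhang [2025] obtain Hölder bounds under affine constraints, with exponents that depend on the dimensions. Budzinskiy [2023] proves local convergence of alternating projections at transversal intersections, and applies the method to low-rank tensors with entrywise constraints.

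These results concern problems of fixed size. By Theorem 2, a Lipschitz bound for $\mathcal P(\boldsymbol r,\alpha)$ cannot hold uniformly in the size. To our knowledge, (3) is the first bound for this set in which both the constant and the exponent are independent of the size, even for matrices.

Several ingredients are borrowed. Shrinking factor rows is a standard way to enforce incoherence [Chen and Wainwright, 2015]. Least squares on logarithmic scaling factors goes back to Curtis and Reid [1972]. Lemma 2 adapts the packing argument behind polytope approximation [Dudley, 1974; Bronshtein and Ivanov, 1975], and Lemma 3 is a Vitali selection. The last step in the proof of Theorem 2(b) is a tensor form of the trace bound on matrix rank [Alon, 2009].

## 3 Algorithm

**Algorithm sketch.** Solve (2), and multiply row $j$ of the $k$-th factor matrix by $\exp(-w_k(j))$. The program has $\sum_kp_k$ variables and one linear constraint per oversized entry. An input that is not of low rank can first be truncated by the higher-order SVD.

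**Corollary 1.** *Let $\mathcal A$ be any tensor, and suppose*
$$\delta:=v(\mathcal A)+\alpha^{-1}\operatorname{dist}(\mathcal A,\{\operatorname{rank}\le\boldsymbol r\})\le1.$$
*If $\mathcal B$ is the rank-$\boldsymbol r$ truncated higher-order SVD of $\mathcal A$, then $\|\mathcal A-\mathcal B^\sharp\|_{\rm rms}\le C\alpha\delta^{1/\beta}$.*

**Which update?** The corrections proposed in [Sketch] are a constrained core update, global downscaling, and a line search on the factor matrices. The first two stay within the column spaces of the current tensor. A correction that does so in even one mode has no dimension-free guarantee.

**Proposition 1.** *Suppose $r_K\le\prod_{k<K}r_k$, as holds for the exact rank of any nonzero tensor. Fix a mode $k$ and an integer $m\ge1$. There is a tensor $\mathcal B$ of rank exactly $\boldsymbol r$ with*
$$v(\mathcal B)\le m^{-1/2},\qquad\operatorname{dist}(\mathcal B,\mathcal P(\boldsymbol r,\alpha))\le2\alpha m^{-1/2},$$
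*such that $\|\mathcal B-\mathcal G\|_{\rm rms}\ge c\alpha$ whenever $\|\mathcal G\|_\infty\le\alpha$ and the mode-$k$ fibers of $\mathcal G$ lie in the column space of $\mathcal B_{(k)}$.*

A uniform guarantee therefore requires the freedom to move all $K$ factor matrices. By Theorem 1, it is enough to rescale their rows.

**Penalized likelihood.** The hard constraint can also be replaced by a penalty, followed by a single rescaling. Let $d=\prod_kd_k$, and let $L$ be the negative log-likelihood of (1) divided by $d$. Put $\kappa=\alpha\sqrt{p/d}\,\prod_k\|\boldsymbol X_k\|_{\rm op}$. Without covariates, that is, when all $\boldsymbol X_k=\boldsymbol I$, we have $\kappa=\alpha$.

**Corollary 2.** *Let $\lambda\ge\kappa>0$, and let $\mathcal B_\lambda$ be a global minimizer of $L(\mathcal B)+\lambda v(\mathcal B)^2$ over $\operatorname{rank}(\mathcal B)\le\boldsymbol r$. For all data and covariates,*
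$$L(\mathcal B_\lambda^\sharp)\le\min_{\mathcal P(\boldsymbol r,\alpha)}L+C\kappa\,(\kappa/\lambda)^{1/(2\beta-1)}.$$

**Scope.** We have not optimized the dependence of the constants on $\boldsymbol r$, and we report no simulations. The results concern one correction step. They do not address the convergence of alternating optimization or of the line search in [Sketch].

## 4 Proofs

In all proofs except that of Corollary 2, we rescale so that $\alpha=1$.

*Proof of Theorem 1.* Write $\delta=v(\mathcal B)$ and $\mathcal G=\mathcal B^\sharp$. The case $\delta=0$ is trivial, so assume $\delta>0$. Let $\varepsilon^2>0$ be the optimal value of (2). The plan is to combine the active constraints of (2) to produce many violated entries, which bounds $\delta$ from below in terms of $\varepsilon$.

**Step 1: optimality conditions.** The constraints of (2) are linear. Hence there are a set $S$ of indices with active constraints, and multipliers $\pi(e)>0$ for $e\in S$, such that
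$$\frac{w_k(j)}{p_k}=\sum_{e\in S:\,e_k=j}\pi(e)\qquad\text{for all }k,j.\tag{4}$$
In particular $w_k\ge0$, so $\|\mathcal G\|_\infty\le1$. Rescaling slices preserves the rank, so $\mathcal G\in\mathcal P(\boldsymbol r,1)$. Also $|b_i-g_i|\le(|b_i|-1)_++\sum_kw_k(i_k)$, which gives
$$\|\mathcal B-\mathcal G\|_{\rm rms}\le\delta+\sqrt K\,\varepsilon.\tag{5}$$
It suffices to prove
$$\delta^2\ge c\,\varepsilon^{2K}(\varepsilon\wedge1)^{2(\beta-K)}.\tag{6}$$
Indeed, (6) gives $\varepsilon\le C\delta^{1/\beta}$ when $\varepsilon\le1$. When $\varepsilon>1$, it gives $\varepsilon\le C\delta^{1/K}\le C(\delta^{1/\beta}+\delta)$.

For $e\in S$ we have $|g_e|=1$. Define
$$W(e)=\sum_kw_k(e_k)=\log|b_e|>0,\qquad\nu(e)=\pi(e)W(e),$$
and regard $\nu$ as a measure on $S$. By (4), $\nu(S)=\varepsilon^2$. For every $t>0$, (4) also gives
$$\nu\{W\le t\}\le\sum_k\sum_{j:\,w_k(j)\le t}\frac{w_k(j)^2}{p_k}\le Kt^2.\tag{7}$$

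For $f^1,\ldots,f^K\in S$, define the *mixed index* $[f]=(f^1_1,\ldots,f^K_K)$. Since $W(e)\ge w_k(e_k)$, equation (4) implies
$$\sum_{e\in S:\,e_k=j}\frac{\nu(e)}{W(e)^2}\le\frac1{p_k}\qquad\text{for all }k,j.$$
The sum is empty if $w_k(j)=0$. Taking the product over the modes, we obtain
$$\delta^2\ge\sum_{f^1,\ldots,f^K\in S}\big(|b_{[f]}|-1\big)_+^2\prod_{k=1}^K\frac{\nu(f^k)}{W(f^k)^2}.\tag{8}$$

**Step 2: geometry of the active entries.** Represent $\mathcal G$ as in Property 1. For $e\in S$, put $x_k^e=u_k(e_k)$ and define $n_k^e\in\mathbb R^{r_k}$ by
$$\langle n_k^e,x\rangle=g_e\,\mathcal C(x_1^e,\ldots,x_{k-1}^e,x,x_{k+1}^e,\ldots,x_K^e).$$
By Property 1 and $\|\mathcal G\|_\infty\le1$,
$$x_k^e,\,n_k^e\in[-1,1]^{r_k},\qquad\langle n_k^e,x_k^e\rangle=1,\qquad\langle n_k^e,x_k^f\rangle\le1\qquad(e,f\in S).\tag{9}$$
Thus $n_k^e$ is an outer normal at $x_k^e$ to the convex hull of the points $x_k^f$. Define a pseudometric on $S$ by
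$$\rho_k(e,f)^2=|x_k^e-x_k^f|^2+|n_k^e-n_k^f|^2.$$
With the constant $a$ from Lemma 1, put
$$h(t)=a\sqrt{t\wedge1},\qquad q_k=\frac{r_k-1}2,\qquad N_k(e,t)=\{f\in S:W(f)\le t,\ \rho_k(f,e)\le h(t)\}.$$

**Step 3: selecting regular entries.** Let $t_0=\varepsilon/(2\sqrt K)$ and $\theta=\varepsilon^2/(4KC_0)$, where $C_0$ is the constant in Lemma 3.

First discard from $S$ the entries with $W\le t_0$. By (7), their mass is at most $\varepsilon^2/4$. Next, for each $k<K$, discard the exceptional set of Lemma 3 applied to $A=S$. These sets have total mass at most $\varepsilon^2/4$.

Every remaining entry has a mode $\ell$ with $w_\ell(e_\ell)\ge W(e)/K$. By the pigeonhole principle, there are a mode $\ell$ and a set $A\subseteq S$ with $\nu(A)\ge\varepsilon^2/(2K)$ such that every $e\in A$ satisfies:

- (i) $W(e)\ge t_0$ and $w_\ell(e_\ell)\ge W(e)/K$;
- (ii) $\nu(N_k(e,t))\ge\theta(t\wedge1)^{q_k}$ for all $k<K$ and all $t\ge W(e)$.

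**Step 4: counting violations.** Call $(f^1,\ldots,f^K)$ *good* if $f^\ell\in A$ and, with $t=W(f^\ell)$,
$$W(f^k)\le t\quad\text{and}\quad\rho_k(f^k,f^K)\le h(t)\qquad\text{for all }k.$$
For a good tuple, Lemma 1 and (i) give
$$|b_{[f]}|=|g_{[f]}|\exp\Big(\sum_kw_k(f^k_k)\Big)\ge\exp\Big(-\frac t{2K}+\frac tK\Big)=\exp\Big(\frac t{2K}\Big).$$
Its contribution to (8) is therefore at least $\{\exp(t/(2K))-1\}^2\,t^{-2K}\prod_k\nu(f^k)$.

We claim that there is a set $A'\subseteq A$ with $\nu(A')\ge\varepsilon^2/(4K)$ and the following property. For each $f^\ell\in A'$, the choices of $(f^k)_{k\ne\ell}$ that complete a good tuple have product $\nu$-measure at least $\theta^{K-1}(t\wedge1)^{R/2}$, where $t=W(f^\ell)$.

If $\ell=K$, take $A'=A$ and choose $f^k\in N_k(f^K,t)$ for $k<K$. The claim follows from (ii), because $\sum_{k<K}q_k=R/2$.

If $\ell<K$, apply Lemma 3 once more, now to the set $A$ in mode $\ell$. The exceptional set has mass at most $\varepsilon^2/(4K)$. Let $A'$ be its complement in $A$. For $f^\ell\in A'$, first choose $f^K\in A\cap N_\ell(f^\ell,t)$. This set has mass at least $\theta(t\wedge1)^{q_\ell}$. Then choose $f^k\in N_k(f^K,t)$ for each $k\notin\{\ell,K\}$. Since $f^K\in A$ and $t\ge W(f^K)$, property (ii) applies to these sets. All the resulting tuples are good, which proves the claim.

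Substituting into (8) yields
$$\delta^2\ge\frac{\varepsilon^2}{4K}\,\theta^{K-1}\inf_{t\ge t_0}\psi(t),\qquad\psi(t)=\{\exp(t/(2K))-1\}^2\,t^{-2K}(t\wedge1)^{R/2}.$$
For $t\ge1$ we have $\psi(t)\ge c$. For $t\le1$ we have $\psi(t)\ge c\,t^{2+R/2-2K}\ge c\,t^{2(\beta-K)}$. Since $\beta\ge K$, this proves (6). □

The next three lemmas use the notation of Steps 1 and 2.

**Lemma 1.** *There is a constant $a\in(0,1]$, depending only on $K$ and $\boldsymbol r$, with the following property. If $t>0$ and $e,f^1,\ldots,f^K\in S$ satisfy $\rho_k(f^k,e)\le a\sqrt{t\wedge1}$ for all $k$, then $|g_{[f]}|\ge\exp(-t/(2K))$.*

*Proof.* Put $y_k=x_k^{f^k}-x_k^e$ and expand $g_eg_{[f]}=g_e\,\mathcal C(x_1^e+y_1,\ldots,x_K^e+y_K)$. The constant term is $1$. The core and all the vectors are bounded, so the terms containing at least two of the $y_k$ total at most $C\sum_k|y_k|^2$ in absolute value. The linear terms are $\langle n_k^e,y_k\rangle$. Writing $f=f^k$ and using (9),
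$$-\langle n_k^e,y_k\rangle\le(1-\langle n_k^e,x_k^f\rangle)+(1-\langle n_k^f,x_k^e\rangle)=\langle n_k^e-n_k^f,\,x_k^e-x_k^f\rangle\le\tfrac12\rho_k(e,f)^2.$$
Hence $|g_{[f]}|\ge1-Ca^2(t\wedge1)$. Since $1-\exp(-t/(2K))\ge c\,(t\wedge1)$, any sufficiently small $a$ works. □

**Lemma 2.** *Fix $k$. Suppose $F\subseteq S$ and radii $\tau_e\in(0,1]$ satisfy $\rho_k(e,f)>\max\{\tau_e,\tau_f\}$ for all distinct $e,f\in F$. Then $\sum_{e\in F}\tau_e^{\,r_k-1}\le C$.*

*Proof.* Drop the subscript $k$, and consider the segments $I_e=\{x^e+sn^e:1\le s\le2\}$ in $\mathbb R^r$. Let $D$ be the distance between a point $x^e+sn^e$ of $I_e$ and a point $x^f+s'n^f$ of $I_f$. By (9), $\langle sn^e-s'n^f,\,x^e-x^f\rangle\ge0$. Therefore
$$D^2\ge|x^e-x^f|^2+|sn^e-s'n^f|^2.$$
Using (9) again,
$$|s-s'|=\big|\langle sn^e-s'n^f,x^e\rangle+s'\langle n^f,x^e-x^f\rangle\big|\le3\sqrt r\,D.$$
Thus $|n^e-n^f|\le|sn^e-s'n^f|+|s-s'|\,|n^f|\le4rD$, and so $\rho(e,f)\le5rD$.

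It follows that the $\tau_e/(10r)$-neighborhoods of the segments $I_e$, $e\in F$, are disjoint. Each segment has length $|n^e|\ge1/|x^e|\ge r^{-1/2}$, so its neighborhood has volume at least $c\,\tau_e^{\,r-1}$. All the neighborhoods lie in a ball of radius $3\sqrt r+1$. Comparing volumes finishes the proof. □

**Lemma 3.** *Fix $k$, a set $A\subseteq S$ and $\theta>0$. Call $e\in A$ exceptional if $\nu(A\cap N_k(e,t))<\theta(t\wedge1)^{q_k}$ for some $t\ge W(e)$. The exceptional set has $\nu$-measure at most $C_0\theta$.*

*Proof.* Fix a witness $t_e$ for each exceptional $e$. Select an exceptional $e$ with the largest $t_e$. Delete all exceptional $f$ with $\rho_k(f,e)\le h(t_e)$, including $e$ itself. Repeat on the remaining exceptional entries until none is left.

An entry $f$ deleted with $e$ has $W(f)\le t_f\le t_e$, so it belongs to $A\cap N_k(e,t_e)$. The exceptional set therefore has mass at most $\theta\sum_{e\ \rm selected}(t_e\wedge1)^{q_k}$. The selected entries satisfy the hypothesis of Lemma 2 with $\tau_e=h(t_e)$, so this sum is at most $Ca^{1-r_k}$. Take $C_0$ to be the largest of these constants over $k$. □

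*Proof of Theorem 2(a).* We may assume $r_K\le\prod_{k<K}r_k$. Otherwise, replacing $r_K$ by this product does not change the set of tensors of rank at most $\boldsymbol r$. A generic tensor $\mathcal T$ of size $r_1\times\cdots\times r_K$ then has unfoldings of full row rank. After permuting and scaling, assume $\mathcal T_{1,\ldots,1}=\|\mathcal T\|_\infty=2^{1-K}$.

In each mode successively, append a slice, indexed by $*$, equal to twice the first slice. The result $\mathcal T^+$ has rank $\boldsymbol r$. Its entry at $(*,\ldots,*)$ equals $2$, and all its other entries lie in $[-1,1]$.

We claim that there is $c_0>0$ with the following property. Every $\mathcal H\in\mathcal P(\boldsymbol r,1)$ of the same size as $\mathcal T^+$ differs from $\mathcal T^+$ by at least $c_0$ at some index with at most one star.

Suppose instead that these entries of $\mathcal H$ converge to those of $\mathcal T^+$ along a sequence. Eventually the unstarred block $\mathcal H_0$ has unfoldings of full row rank. The starred mode-$k$ slice of $\mathcal H$ is then a linear combination of the other mode-$k$ slices. Its coefficient vector $z_k$ is determined continuously by the entries with at most one star, so $z_k\to(2,0,\ldots,0)$. Hence $\mathcal H_{*,\ldots,*}=\mathcal H_0(z_1,\ldots,z_K)\to2$, a contradiction.

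Form $\mathcal B$ from $\mathcal T^+$ by repeating each unstarred slice $m=\lceil\delta^{-2/K}\rceil$ times in every mode. Then $p_k=r_km+1$. Only one entry violates the bound, so $v(\mathcal B)=p^{-1/2}\le\delta$.

Given $\mathcal G\in\mathcal P(\boldsymbol r,1)$, choose one copy of each unstarred index independently and uniformly, and apply the claim to the resulting subtensor of $\mathcal G$. Each entry with at most one star is chosen with probability at most $m^{1-K}$. Taking expectations gives $c_0^2\le m^{1-K}\|\mathcal B-\mathcal G\|_F^2$. Hence $\|\mathcal B-\mathcal G\|_{\rm rms}^2\ge c/m\ge c\,\delta^{2/K}/2$. □

*Proof of Theorem 2(b).* Let
$$n=\lceil\delta^{-2/(4+R)}\rceil,\qquad h=\frac1{n\sqrt R},\qquad\Gamma=\{h,2h,\ldots,nh\}.$$
Index mode $k<K$ by $y_k\in\Gamma^{r_k-1}$, which is a single point if $r_k=1$. Index mode $K$ by $z\in\Gamma^{r_{K-1}-1}$, and let $z^{(k)}$ consist of the first $r_k-1$ coordinates of $z$. All sums in this construction run over $k<K$. Define
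$$Q=\sum_k\langle y_k-z^{(k)},z^{(k)}\rangle,\qquad b(y,z)=(1+Q)\exp\Big(\frac{h^2}2-Q-\frac12\sum_k|y_k-z^{(k)}|^2\Big).$$
Expanding the squares gives
$$b(y,z)=\Big(1-\sum_k|z^{(k)}|^2+\sum_k\langle y_k,z^{(k)}\rangle\Big)\exp\Big(\frac{h^2}2+\frac12\sum_k|z^{(k)}|^2-\frac12\sum_k|y_k|^2\Big).$$
The exponential factor only rescales slices. The first factor is affine in each $y_k$. As a function of $z$, it lies in the span of $1-\sum_k|z^{(k)}|^2$ and the coordinates of $z$. So the mode-$k$ rank is at most $r_k$ for $k<K$, and the mode-$K$ rank is at most $r_{K-1}\le r_K$.

Since $|Q|\le R(nh)^2=1$, we have $0\le(1+Q)\exp(-Q)\le1$. Call an entry *matched* if $y_k=z^{(k)}$ for all $k<K$. An unmatched entry has $|y_k-z^{(k)}|\ge h$ for some $k$, so it lies in $[0,1]$. A matched entry equals $1+\eta$, where $\eta=\exp(h^2/2)-1\in[h^2/2,h^2]$. Matched entries form a fraction $n^{-R}$ of the tensor. Therefore
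$$v(\mathcal B)=\eta\,n^{-R/2}\le\delta,\qquad\eta\ge\frac{\delta^{4/(4+R)}}{8R}.$$

Now let $\mathcal G\in\mathcal P(\boldsymbol r',1)$ and $\mathcal M=\mathcal B-\mathcal G$. Every matched entry of $\mathcal M$ is at least $\eta$. Take a Tucker decomposition of $\mathcal M$ whose factors $\boldsymbol V_k$ have at most $r_k+r_k'$ columns and satisfy $\boldsymbol V_k^T\boldsymbol V_k=p_k\boldsymbol I$. Its core has Frobenius norm $\|\mathcal M\|_{\rm rms}$. For every matched $i$, the Cauchy–Schwarz inequality gives
$$\eta^2\le\|\mathcal M\|_{\rm rms}^2\prod_{k=1}^K|\boldsymbol V_k(i_k,\cdot)|^2.$$
For a uniformly random matched entry, each $i_k$ is uniform. Hence $\mathbb E|\boldsymbol V_k(i_k,\cdot)|^2\le r_k+r_k'$. Taking logarithms and applying Jensen's inequality yields $\eta^2\le\|\mathcal M\|_{\rm rms}^2\prod_k(r_k+r_k')$. □

*Proof of Theorem 3.* Put $\Delta=\|\mathcal B-\mathcal B_{\rm true}\|_{\rm rms}$, and note that $\sigma\le1$. We always have $\|\mathcal B^\sharp-\mathcal B_{\rm true}\|_{\rm rms}\le2$, and $K\ge2$. So we may assume $\Delta\le\sigma^2/(2r_K)$.

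Represent $\mathcal B_{\rm true}$ by $\mathcal C$ and $\boldsymbol U_k$ as in Property 1. Then $(\mathcal B_{\rm true})_{(k)}=\boldsymbol U_k\boldsymbol Z_k$, where $\boldsymbol Z_k$ consists of $r_k$ rows of the unfolding. We have $\|\boldsymbol U_k\|_F\le\sqrt{r_kp_k}$ and $\|\boldsymbol Z_k\|_F\le\sqrt{r_kp/p_k}$. Their least singular values therefore satisfy
$$s_{\min}(\boldsymbol Z_k)\ge\sigma\sqrt{p/(r_kp_k)},\qquad s_{\min}(\boldsymbol U_k)\ge\sigma\sqrt{p_k/r_k}.$$

Let $\boldsymbol P_k$ be the orthogonal projection onto the column space of $\mathcal B_{(k)}$, and put $\boldsymbol V_k=\boldsymbol P_k\boldsymbol U_k$. Since $(\boldsymbol U_k-\boldsymbol V_k)\boldsymbol Z_k=(\boldsymbol I-\boldsymbol P_k)(\mathcal B_{\rm true}-\mathcal B)_{(k)}$, we get
$$\|\boldsymbol U_k-\boldsymbol V_k\|_F\le\sqrt{r_kp_k}\,\Delta/\sigma,\qquad s_{\min}(\boldsymbol V_k)\ge\tfrac12\sigma\sqrt{p_k/r_k}.\tag{10}$$
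Thus $\boldsymbol V_k$ spans the column space of $\mathcal B_{(k)}$, and $\mathcal B=\mathcal C'\times_1\boldsymbol V_1\cdots\times_K\boldsymbol V_K$ for some core $\mathcal C'$. Moreover,
$$(\mathcal C'-\mathcal C)\times_1\boldsymbol V_1\cdots\times_K\boldsymbol V_K=(\mathcal B-\mathcal B_{\rm true})\times_1\boldsymbol P_1\cdots\times_K\boldsymbol P_K,$$
so (10) gives $\|\mathcal C'-\mathcal C\|_F\le C\sigma^{-K}\Delta$.

Let $D_k(j)$ be the norm of row $j$ of $\boldsymbol U_k-\boldsymbol V_k$, and put $y_i=\prod_k(1+D_k(i_k))$. By multilinearity and Bernoulli's inequality, for some $C_1\ge1$,
$$|b_i|\le1+C_1(y_i-1)+C_1\sigma^{-K}\Delta\,y_i\le y_i^{C_1}\big(1+C_1\sigma^{-K}\Delta\big).$$
Hence $w_k(j)=C_1\{D_k(j)+\sigma^{-K}\Delta\}$ is feasible for (2). By (10), the optimal value satisfies $\varepsilon\le C\sigma^{-K}\Delta$. Since $v(\mathcal B)\le\Delta$, inequality (5) and the triangle inequality finish the proof. □

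*Proof of Proposition 1.* Take $\mathcal T$ as in the proof of Theorem 2(a), but scaled so that $\mathcal T_{1,\ldots,1}=\|\mathcal T\|_\infty=1$. Repeat every slice $m$ times in every mode. In mode $k$ only, append one slice equal to twice the first, and call the result $\mathcal B$.

The appended slice contains at most a fraction $1/m$ of the entries. These entries are bounded by $2$, and setting them to zero gives a tensor in $\mathcal P(\boldsymbol r,1)$. This proves the two displayed bounds.

For every vector in the column space of $\mathcal B_{(k)}$, the appended coordinate is twice each of the $m$ copies of the first coordinate. Any admissible $\mathcal G$ is therefore bounded by $1/2$ on the $m^K$ copies of the entry $\mathcal T_{1,\ldots,1}=1$. These copies form a fraction at least $1/(2\prod_jr_j)$ of all entries. □

*Proof of Corollary 1.* The truncated higher-order SVD has error at most $\sqrt K$ times the distance to the tensors of rank at most $\boldsymbol r$ [De Lathauwer, De Moor and Vandewalle, 2000]. Hence $\|\mathcal A-\mathcal B\|_{\rm rms}\le\sqrt K\delta$ and $v(\mathcal B)\le\sqrt K\delta$. Apply Theorem 1. □

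*Proof of Corollary 2.* The logistic loss is $1$-Lipschitz in the linear predictor, so $|L(\mathcal B)-L(\mathcal B')|\le\kappa\|\mathcal B-\mathcal B'\|_{\rm rms}/\alpha$. Put $\delta=v(\mathcal B_\lambda)$. The penalty vanishes on $\mathcal P(\boldsymbol r,\alpha)$, so $L(\mathcal B_\lambda)+\lambda\delta^2\le\min_{\mathcal P(\boldsymbol r,\alpha)}L$. By Theorem 1,
$$L(\mathcal B_\lambda^\sharp)-\min_{\mathcal P(\boldsymbol r,\alpha)}L\le C\kappa(\delta^{1/\beta}+\delta)-\lambda\delta^2.$$
By Young's inequality, the right side is at most $C\kappa\{(\kappa/\lambda)^{1/(2\beta-1)}+\kappa/\lambda\}$. The first term dominates because $\lambda\ge\kappa$. □
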